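# Time- versus event-triggered consensus under the worst-edge disagreement: a sharp edge-density threshold for large networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** For noisy single-integrator agents that are reset to consensus at every event, periodic triggering is known to outperform level triggering on every sufficiently large connected graph. That result measures performance by the sum of the squared disagreements over all edges. We keep the system, the delay-free resets, the common triggering threshold and the equal average triggering rates, but measure the largest squared disagreement over an edge. We show that the topology now decides which scheme is better. Periodic triggering still wins in large networks whose maximum degree is sublinear in the number $N$ of agents. Level triggering wins on all sufficiently large connected graphs whose edge density exceeds a constant $\rho_*\approx0.618$ by a fixed margin. This constant is optimal and solves an explicit equation. More generally, for every limiting edge density, we determine the largest possible ratio of the event-triggered to the time-triggered cost up to $o((\ln N)^{-2})$. On complete graphs and stars, the ratio is $1-(4\ln^22-\pi^2/6+o(1))/(\ln N)^2$.

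## 1. Introduction

Event-triggered control (ETC) is commonly motivated by a performance advantage over time-triggered control (TTC) at equal average triggering rates. For a single noisy integrator, this advantage was established in [1]. Meister, Aurzada, Lifshits and Allgöwer [2] found that it can be lost in a multi-agent system. In their setting, all agents are reset to consensus as soon as one of them has moved a fixed distance. Beyond a certain number of agents, this level-triggering rule is worse than periodic resetting on every connected graph.

Several works have examined this phenomenon further. In [3], it is traced to the maximum norm implicit in the triggering rule, since it also occurs without a cooperative control goal. The information available to the local controllers is studied in [4], and packet losses and delays in [5]. These works use summed quadratic costs. In statistical physics, [6] derives large-$N$ stationary statistics, including extremes and gaps, of Brownian particles that are reset together when one of them reaches a one-sided threshold.

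In many consensus tasks, the relevant quantity is the largest disagreement between neighbors. On the complete graph, this is the diameter $\max_ix_i-\min_ix_i$, a standard Lyapunov function for consensus [7]. On general graphs, it corresponds to the local skew in clock synchronization [8]. Since level triggering reacts to the largest deviation in the network, we ask whether it still loses when it is judged by the worst edge. To our knowledge, this question has not been considered.

The answer depends on the graph, although communication and control remain instantaneous. Let $R$ be the ratio of the ETC cost to the TTC cost. For connected graphs with $N\to\infty$ nodes, we prove the following.

- If the maximum degree is $o(N)$, then $(\ln N)^2(R-1)\to\pi^2/6$, so TTC wins.
- If the edge density tends to $\rho\in(0,1]$, then
$$\limsup\,(\ln N)^2(R-1)\le\frac{\pi^2}{6}-4\ln p\,\ln(1-p),\qquad\text{where }4p(1-p)=\sqrt\rho .$$
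A clique with an attached path attains this bound. The bound changes sign at $\rho_*\approx0.618$.
- The outcome is not monotone in the edge set. ETC wins on the star, loses on the wheel, and wins on the complete graph.

The term $\pi^2/6$ comes from the variance of the inter-event time, which was computed in [2]. Our contribution is the competing term, which measures the benefit of cutting off the extreme agents. Its sharp bound rests on an inequality for minima of independent random variables that can be applied to the two endpoints of an edge in turn.

Section 2 collects notation and known tools, and Section 3 formulates the problem. Section 4 contains the main results, and Section 5 treats three further topologies. We conclude in Section 6. Three technical proofs are given in the appendix.

## 2. Preliminaries

All graphs $\mathcal G=(\{1,\dots,N\},\mathcal E)$ are undirected, connected and free of self-loops. The set $\mathcal E$ contains both orientations of each edge. Node $i$ has neighbor set $\mathcal N_i$ and degree $d_i$. We write $d_{\max}=\max_id_i$ and call $\rho(\mathcal G)=|\mathcal E|/N^2$ the edge density. A *lollipop* is a clique with a path attached to one of its nodes. The path may be empty.

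Unless stated otherwise, limits refer to a sequence of graphs with $N\to\infty$. "With high probability" means with probability tending to one. The letter $C$ denotes absolute constants, and $\gamma$ is Euler's constant.

Let $Z\in\mathbb R^N$ be a standard Gaussian vector. Let $\varphi$, $Q$ and $r=\varphi/Q$ be the standard Gaussian density, upper tail and hazard rate. We have $r(z)\ge\max\{z,1/2\}$ for $z\ge0$, and $r(z)\sim z$ as $z\to\infty$. For $N\ge3$, define $a>0$ by $NQ(a)=1$. Then $a^2\sim2\ln N$ and $NQ(a/2)=N^{3/4+o(1)}$. Moreover, locally uniformly in $x$,
$$NQ(a-x/a)\to e^x,\qquad N\varphi(a-x/a)/a\to e^x.\tag{1}$$

We use three classical results.

- *Šidák's inequality* [9]. A centered Gaussian vector $(U_k)$ satisfies
$$\mathbb P(|U_k|\le c_k\ \forall k\ge1)\ge\mathbb P(|U_1|\le c_1)\,\mathbb P(|U_k|\le c_k\ \forall k\ge2).$$
- *Prékopa's theorem* [10]. Integrating a log-concave function over one variable yields a log-concave function of the others.
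- *The Gaussian Poincaré inequality* [11]. If $f$ is $c$-Lipschitz in the Euclidean norm, then $\mathbb V[f(Z)]\le c^2$.

## 3. Problem formulation

### 3.1. Setup

As in [2], the agents obey
$$\mathrm dx_i=u_i\,\mathrm dt+\mathrm dv_i,\qquad x_i(0)=0,$$
with independent standard Brownian motions $v_i$. We define the worst-edge disagreement and its long-term cost by
$$F(x)=\max_{(i,j)\in\mathcal E}(x_i-x_j),\qquad J=\limsup_{\Theta\to\infty}\frac1\Theta\int_0^\Theta\mathbb E[F(x(t))^2]\,\mathrm dt.\tag{2}$$
An ordered pair that attains the maximum is a *worst edge* of $x$. The function $F$ is a $\sqrt2$-Lipschitz seminorm with $F(x)\le2\|x\|_\infty$.

### 3.2. Control input and triggering schemes

At every event time $t_k$, an impulsive input moves all agents to a common value. Between events, the input is zero. Under TTC, the events are periodic. Under ETC, $t_{k+1}$ is the first time after $t_k$ at which
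$$|x_i(t)-x_i(t_k)|\ge\Delta\quad\text{for some }i,$$
where $t_0=0$. The inter-event times are then independent copies of $T=\inf\{t:\|v(t)\|_\infty=\Delta\}$.

To obtain equal average rates, we give TTC the period $\mathbb E[T]$. We study
$$R(\mathcal G)=\frac{J_{\rm ET}}{J_{\rm TT}},\qquad\Lambda(\mathcal G)=(\ln N)^2\,(R(\mathcal G)-1).$$
Thus, ETC outperforms TTC exactly when $\Lambda(\mathcal G)<0$. By Brownian scaling, both costs are proportional to $\Delta^2$, so we set $\Delta=1$. By [2, Lemma 5],
$$\mathbb E[T]\sim\frac1{2\ln N},\qquad\mathbb V[T]\sim\frac{\pi^2/24}{(\ln N)^4}.\tag{3}$$

**Remark 1.** For these event times, resetting remains optimal among inputs that use the data up to the latest event and the elapsed time. Given this information, the state is $c+U$, where $c$ is known and the noise increment $U$ is symmetric. Since $F^2$ is even and convex, $\mathbb E[F(c+U)^2]\ge\mathbb E[F(U)^2]$.

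**Remark 2.** For a running cost $\sum_{(i,j)\in\mathcal E}f(x_i-x_j)$, exchangeability of the agents makes both costs equal to $|\mathcal E|$ times a graph-independent number. Hence, the topology cannot affect the comparison for any cost of that form.

## 4. Main results

We first split $\Lambda(\mathcal G)$ into a variance term and a graph-dependent gain. We then analyze the gain for graphs of sublinear degree and for dense graphs.

### 4.1. Cost of the two schemes

We parametrize the time $t>0$ since the latest event by
$$b=t^{-1/2},\qquad s=2NQ(b)\in(0,N).$$
For a standard Brownian motion $W$, let
$$S_b=\Big\{\max_{[0,1]}|W|<b\Big\},\qquad Q_b(y)=\mathbb P(W(1)>y\mid S_b).$$
Let $\psi:\mathbb R\to(-b,b)$ be the odd increasing bijection determined by $Q_b(\psi(z))=Q(z)$. We apply it to vectors coordinatewise.

By scaling and independence, $\mathbb P(T>t)=\mathbb P(S_b)^N$. Given $T>t$, the vector $v(t)/\sqrt t$ has the law of $\psi(Z)$. We abbreviate $\mu=\mathbb E[F(Z)]$ and $m=\mathbb E[F(Z)^2]$.

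**Lemma 1.** *With $\eta(t)=1-\mathbb E[F(\psi(Z))^2]/m$, we have*
$$R(\mathcal G)-1=\frac{\mathbb V[T]}{\mathbb E[T]^2}-\frac2{\mathbb E[T]^2}\int_0^\infty t\,\mathbb P(T>t)\,\eta(t)\,\mathrm dt.\tag{4}$$

**Proof.** Since $\mathbb E[F(v(t))^2]=mt$, we have $J_{\rm TT}=m\,\mathbb E[T]/2$. The renewal-reward theorem gives
$$J_{\rm ET}=\frac{\mathbb E[\int_0^TF(v(t))^2\,\mathrm dt]}{\mathbb E[T]}=\frac m{\mathbb E[T]}\int_0^\infty t\,\mathbb P(T>t)(1-\eta(t))\,\mathrm dt.$$
Divide the two costs and use $2\int_0^\infty t\,\mathbb P(T>t)\,\mathrm dt=\mathbb E[T^2]$. □

### 4.2. Expansion of the cost ratio

The gain of ETC is described by the random variable
$$D(s)=a\,\big(F(Z)-F(\psi(Z))\big).$$
Let $g(x)=\cosh x-1$ for $x\ge0$ and $g(x)=0$ for $x<0$. Define $\chi:\mathbb R\to(0,\infty)$ by $g(\chi(x))=e^x/2$. Since
$$\chi(x)-x=-2\ln(1-e^{-\chi(x)}),$$
the function $\chi(x)-x$ is positive and decreasing.

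**Lemma 2.** *(i) There is a sequence $\varepsilon_N\to0$ such that, for all $s\in(0,N)$ and $z\in\mathbb R$, we have $\mathbb P(S_b)^N\le e^{-s}$, $|\psi(z)|\le|z|$ and*
$$a|z-\psi(z)|\le16s^{1/4}\big[(NQ(|z|))^{-1/4}+\varepsilon_N\big].\tag{5}$$
*Moreover,*
$$\mathbb E[D(s)^2]\le4a^2\,\mathbb E\big[\|Z-\psi(Z)\|_\infty^2\big]\le C\sqrt s.\tag{6}$$

*(ii) For fixed $s$, we have $\mathbb P(S_b)^N\to e^{-2s}$. The positive increasing functions $\chi_N(x)=a\,(b-\psi(b-x/a))$ converge to $\chi$ locally uniformly.*

**Proof.** See Appendix A.

**Proposition 1.** *For every sequence of connected graphs, $\mu\ge(1-o(1))a$ and*
$$\Lambda(\mathcal G)=\frac{\pi^2}6-\frac{2a}\mu\int_0^{\sqrt N}e^{-2s}\,\mathbb E[D(s)]\,\frac{\mathrm ds}s+o(1).\tag{7}$$

**Proof.** Let $i$ maximize $|Z_i|$, and let $j$ be its neighbor with the smallest label. The signs of the coordinates are independent of their absolute values, so $\mathbb E[Z_iZ_j]=0$. Together with (1), this gives
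$$m\ge\mathbb E[(Z_i-Z_j)^2]\ge\mathbb E[\|Z\|_\infty^2]\ge(1-o(1))a^2.$$
The Poincaré inequality gives $m-\mu^2\le2$, which proves the bound on $\mu$. Since $F(\psi(Z))\le2\|Z\|_\infty$, we also obtain $|\eta|\le3$.

By (3), the first term of (4) contributes $\pi^2/6+o(1)$ to $\Lambda(\mathcal G)$.

For the second term, let $\tau$ be the exit time of $W$ from $(-1,1)$. If $s>\sqrt N$, then $\mathbb P(T>t)\le e^{-\sqrt N/2}\,\mathbb P(\tau>t)$. Since $\mathbb E[\tau^2]<\infty$, this range contributes $o(1)$ to $\Lambda(\mathcal G)$.

For $s\le\sqrt N$, we write
$$F(Z)^2-F(\psi(Z))^2=\frac{2\mu D}{a}+\frac{2(F(Z)-\mu)D}{a}-\frac{D^2}{a^2}.$$
The Cauchy–Schwarz inequality, (6) and $m=\mu^2+O(1)$ yield, uniformly in $s$,
$$a^2\eta=\frac{2a}\mu\,\mathbb E[D(s)]+O\Big(\frac{s^{1/4}+s^{1/2}}a\Big).$$
Furthermore,
$$t\,\mathrm dt=\frac{2\,\mathrm ds}{s\,b^5r(b)},\qquad\frac{2(\ln N)^2}{\mathbb E[T]^2}\sim\frac{a^8}2.$$
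The contribution of this range to $\Lambda(\mathcal G)$ is therefore
$$-(1+o(1))\int_0^{\sqrt N}\frac{a^6\,\mathbb P(S_b)^N}{b^5r(b)}\;a^2\eta\;\frac{\mathrm ds}s.$$
For large $N$, we have $b\ge a/2$ throughout the range. Thus, the first factor of the integrand is at most $64e^{-s}$. For fixed $s$, it tends to $e^{-2s}$. Since $|\mathbb E[D(s)]|\le Cs^{1/4}$, dominated convergence allows us to replace it by $e^{-2s}$, which proves (7). □

By (6), the integrand in (7) has an integrable majorant, and $D(s)$ is uniformly integrable for each $s$. It therefore suffices to study $D(s)$ for fixed $s$, and we may discard events of vanishing probability.

### 4.3. Networks of sublinear degree

For $K>0$, call agent $k$ *$K$-extreme* if $|Z_k|\ge a-K/a$. By (1), this has probability $(2e^K+o(1))/N$. By (5), for large $N$, every agent that is not $K$-extreme satisfies
$$a|Z_k-\psi(Z_k)|\le17s^{1/4}e^{-K/4}.\tag{8}$$
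Thus, ETC can gain only through the extreme agents. The next lemma shows that they do not lie on the worst edge when the degrees are sublinear.

**Lemma 3.** *Let $d_{\max}=o(N)$ and fix $K>0$. With high probability, neither endpoint of the worst edge of $Z$ is $K$-extreme.*

**Proof.** The worst edge is almost surely unique. We use the familiar device of mapping an event to many disjoint events of comparable probability.

Fix an integer $n$, and call an agent *high* if it is $(2n+1)K$-extreme. This has probability $q=O(1/N)$. Let $j(i)$ be the neighbor of $i$ with the smallest value of $Z$. Let $B$ be the event that two high agents are adjacent, or that, for some high agent $i$, the node $j(i)$ has a high neighbor $k\ne i$.

The first alternative has probability at most $Nd_{\max}q^2$. For the second, fix $i$, $j\in\mathcal N_i$ and $k\in\mathcal N_j\setminus\{i\}$. If $j=j(i)$, then $j$ minimizes $Z$ over $\mathcal N_i\setminus\{k\}$. The latter event is independent of $(Z_i,Z_k)$ and has probability at most $2/d_i$. Summing over $i,j,k$ gives
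$$\mathbb P(B)\le3Nd_{\max}q^2\to0.$$

Let $A_{ij}\subset\mathbb R^N$ be the set on which $B$ fails, $(i,j)$ is the unique worst edge, and $Z_i\in[a-K/a,a+K/a)$. On this set, $j=j(i)$ and $j$ is not high, so $Z_i+Z_j>0$. For $\ell\in\{1,\dots,n\}$, obtain $Z'$ from $Z\in A_{ij}$ by subtracting $\sigma=2K\ell/a$ from both $Z_i$ and $Z_j$.

The only edge differences that increase are $Z_k-Z_i$ and $Z_k-Z_j$, where $k\notin\{i,j\}$ is adjacent to $i$ or $j$, respectively. Such an agent is not high, so
$$Z_k'<a-(2n+1)K/a\le Z_i'.$$
Hence, $(i,j)$ is still the unique worst edge of $Z'$. In addition, $Z_i'$ determines $\ell$. The translates of the sets $A_{ij}$ are therefore disjoint for different triples $(i,j,\ell)$.

The translation multiplies the Gaussian density by $e^{\sigma(Z_i+Z_j)-\sigma^2}\ge e^{-(2Kn/a)^2}$. It follows that
$$\sum_{(i,j)\in\mathcal E}\mathbb P(A_{ij})\le\frac{1+o(1)}n.$$
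Since $n$ is arbitrary, with high probability the worst edge $(i,j)$ satisfies $Z_i\notin[a-K/a,a+K/a)$. By symmetry, the same holds for $-Z_j$.

Finally, $\max\{|Z_i|,|Z_j|\}=\max\{Z_i,-Z_j\}$, and $\mathbb P(\|Z\|_\infty\ge a+K/a)\le2e^{-K}+o(1)$. Thus, the probability of a $K$-extreme endpoint has limit superior at most $2e^{-K}$. This probability is nondecreasing in $K$, so it tends to zero for every $K$. □

**Lemma 4.** *If $\rho(\mathcal G)\to0$, then $\min\{D(s),0\}\to0$ in probability for every fixed $s$.*

**Proof.** Fix $K$. By a union bound, with high probability no two $K$-extreme agents are adjacent. Let $(i,j)$ be a worst edge of $\psi(Z)$. Then $Z_i\ge Z_j$ and
$$D(s)\ge a(Z_i-\psi(Z_i))+a(\psi(Z_j)-Z_j).$$
The first summand can be negative only if $Z_i<0$. In that case, $|Z_j|\ge|Z_i|$, so $i$ is not $K$-extreme. The second summand is treated symmetrically. By (8), $D(s)\ge-34s^{1/4}e^{-K/4}$ with high probability, and $K$ is arbitrary. □

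**Theorem 1.** *For every sequence of connected graphs with $d_{\max}=o(N)$,*
$$\frac{J_{\rm ET}}{J_{\rm TT}}=1+\frac{\pi^2/6+o(1)}{(\ln N)^2}.$$

**Proof.** If $(i,j)$ is the worst edge of $Z$, then
$$D(s)\le a|Z_i-\psi(Z_i)|+a|Z_j-\psi(Z_j)|.$$
By Lemma 3 and (8), for every $K$ this is at most $34s^{1/4}e^{-K/4}$ with high probability. Together with Lemma 4, we obtain $D(s)\to0$ in probability. Proposition 1 completes the proof. □

### 4.4. Dense networks

In a dense graph, the worst edge joins an agent near the upper threshold to an agent near the lower one. We describe these two groups by independent variables.

Fix $s>0$. Let $X_1^0,\dots,X_N^0,Y_1^0,\dots,Y_N^0$ be independent and identically distributed, and set $X_i=\chi(X_i^0)$ and $Y_j=\chi(Y_j^0)$, where
$$\mathbb P(X_i^0>x)=e^{-se^x/(2N)},\qquad\text{so that}\qquad\mathbb P(X_i>x)=e^{-sg(x)/N}.$$
These variables model the rescaled distances to the thresholds without and with conditioning on $T>t$. Define
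$$M^0=\min_{(i,j)\in\mathcal E}(X_i^0+Y_j^0),\qquad M=\min_{(i,j)\in\mathcal E}(X_i+Y_j).$$

For $w>0$, let
$$h(w)=\int_0^\infty e^{-wg(x)}\,\mathrm dx,\qquad h_0(w)=-\gamma-\ln(w/2),\qquad H=h-h_0.$$
The minimum of $n$ of the $X_i$ has mean $h(sn/N)$. The minimum of $n$ of the $X_i^0$ has mean $h_0(sn/N)$. More generally, multiplying the tails gives the classical log-sum formula for Gumbel variables,
$$\mathbb E\big[\min_i(X_i^0+\kappa_i)\big]=h_0\Big(\frac sN\sum_ie^{-\kappa_i}\Big),\qquad\kappa\in\mathbb R^N.\tag{9}$$
The function $H$ is increasing, because $H'(w)=\int_0^\infty(g'-g)e^{-wg}\,\mathrm dx>0$.

**Lemma 5.** *Let $\rho(\mathcal G)\to\rho>0$. Then $\mu\sim2a$ and, for fixed $s$,*
$$\mathbb E[D(s)]-\mathbb E[M-M^0]\to0.$$
*If the graphs are lollipops, then $\mathbb E[D(s)]\to2H(s\sqrt\rho)$.*

**Proof.** See Appendix B.

We need a lower bound on $\mathbb E[M]-\mathbb E[M^0]$, but both terms decrease when edges are added. The key step is to compare them after a suitable dilation.

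**Lemma 6.** *Let $w>0$ and $\lambda=\big(w\int_0^\infty ge^{-wg}\,\mathrm dx\big)^{-1}$. For every $\kappa\in\mathbb R^N$,*
$$\mathbb E\big[\min_i(X_i+\kappa_i)\big]\le\mathbb E\big[\min_i(X_i^0+\kappa_i)\big]+H(s),\tag{10}$$
$$\mathbb E\big[\min_i(\lambda X_i+\kappa_i)\big]\ge\mathbb E\big[\min_i(X_i^0+\kappa_i)\big]+\lambda h(w)-h_0(w).\tag{11}$$

**Proof.** Both inequalities are invariant under adding the same constant to all $\kappa_i$.

For (10), assume $\frac1N\sum_ie^{-\kappa_i}=1$. By (9), the right-hand side equals $h(s)$. The function $y\mapsto g(\ln y)$ vanishes on $(0,1]$ and equals $(y+y^{-1}-2)/2$ on $[1,\infty)$, so it is convex. Jensen's inequality gives $\frac1N\sum_ig(z-\kappa_i)\ge g(z)$. Therefore,
$$\mathbb P\big(\min_i(X_i+\kappa_i)>z\big)\le e^{-sg(z)}$$
for all $z$, which proves (10).

For (11), consider
$$f(k)=e^{\lambda k}\int_{\mathbb R}e^{-wg(z)}g(z-k)\,\mathrm dz.$$
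This function is finite, positive and differentiable. The function $g$ is convex. It is also log-concave, since $g(x)=2\sinh^2(x/2)$ for $x>0$. By Prékopa's theorem, $f$ is log-concave. The choice of $\lambda$ gives
$$f'(0)=\lambda\int_0^\infty ge^{-wg}\,\mathrm dz-\int_0^\infty g'e^{-wg}\,\mathrm dz=\frac1w-\frac1w=0.$$
Hence, $f(k)\le f(0)$ for all $k$.

Now assume $\frac sN\sum_ie^{-\kappa_i}=w$, so that the right-hand side of (11) equals $\lambda h(w)$. The variable $U=\min_i(X_i+\kappa_i/\lambda)$ has tail $e^{-A(z)}$ with $A(z)=\frac sN\sum_ig(z-\kappa_i/\lambda)$. By convexity of the exponential,
$$\begin{aligned}\mathbb E[U]-h(w)&=\int_{\mathbb R}(e^{-A}-e^{-wg})\,\mathrm dz\ \ge\int_{\mathbb R}e^{-wg}(wg-A)\,\mathrm dz\\&=wf(0)-\frac sN\sum_ie^{-\kappa_i}f(\kappa_i/\lambda)\ \ge0.\end{aligned}$$
Multiplying by $\lambda$ gives (11). □

**Proposition 2.** *For every connected graph and every $s>0$,*
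$$2H\big(s\sqrt{\rho(\mathcal G)}\big)\le\mathbb E[M-M^0]\le2H(s).$$

**Proof.** First condition on $Y$ and apply (10) with $\kappa_i=\min_{j\in\mathcal N_i}Y_j$. This replaces $X$ by $X^0$. Then condition on $X^0$ and apply (10) to $Y$ with $\kappa_j=\min_{i\in\mathcal N_j}X_i^0$. This proves the upper bound.

Replacing $\lambda X$ and then $\lambda Y$ in the same way by means of (11) gives
$$\lambda\,\mathbb E[M]\ge\mathbb E[M^0]+2\lambda h(w)-2h_0(w)$$
for every $w>0$. Choose $w$ such that $2h_0(w)=\mathbb E[M^0]$. Then $\mathbb E[M]\ge2h(w)$, that is,
$$\mathbb E[M-M^0]\ge2H(w).\tag{12}$$

It remains to show $w\ge s\sqrt\rho$, where $\rho=\rho(\mathcal G)$. Let $\kappa_i=\min_{j\in\mathcal N_i}Y_j^0$, so that $\mathbb E[\kappa_i]=h_0(s)+\ln(N/d_i)$. We use (9) and Jensen's inequality with weights $d_i/|\mathcal E|$ to obtain
$$\begin{aligned}\mathbb E[M^0]&=h_0(s)-\ln\rho-\mathbb E\Big[\ln\sum_i\frac{d_i}{|\mathcal E|}\,\frac N{d_i}e^{-\kappa_i}\Big]\\&\le h_0(s)-\ln\rho+\sum_i\frac{d_i}{|\mathcal E|}\Big(\mathbb E[\kappa_i]-\ln\frac N{d_i}\Big)=2h_0(s\sqrt\rho).\end{aligned}$$
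Since $h_0$ is decreasing, the claim follows. □

Define $I(0)=0$ and, for $\theta\in(0,1]$,
$$I(\theta)=4\,\ln\frac{1-\sqrt{1-\theta}}2\;\ln\frac{1+\sqrt{1-\theta}}2.$$

**Lemma 7.** *For $\theta\in(0,1]$, we have*
$$2\int_0^\infty e^{-2s}H(\theta s)\,\frac{\mathrm ds}s=I(\theta).$$
*The function $I$ is continuous and strictly increasing on $[0,1]$.*

**Proof.** See Appendix C.

We can now state the main theorem.

**Theorem 2.** *For every sequence of connected graphs with $\rho(\mathcal G)\to\rho\in[0,1]$,*
$$\limsup\,(\ln N)^2\Big(\frac{J_{\rm ET}}{J_{\rm TT}}-1\Big)\le\frac{\pi^2}6-I(\sqrt\rho).\tag{13}$$
*For lollipops, the limit exists and equals the right-hand side. If $\rho>0$, then every such sequence also satisfies*
$$\liminf\,(\ln N)^2\Big(\frac{J_{\rm ET}}{J_{\rm TT}}-1\Big)\ge\frac{\pi^2}6-4\ln^22\approx-0.277,$$
*and complete graphs attain this value.*

**Proof.** Let $\rho>0$. By Lemma 5 and Proposition 2, we have $2a/\mu\to1$ and
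$$2H(s\sqrt\rho)-o(1)\le\mathbb E[D(s)]\le2H(s)+o(1).$$
For lollipops, the lower bound is attained in the limit. We insert these bounds into (7) and apply Lemma 7, noting that $I(1)=4\ln^22$. For complete graphs, the two bounds coincide.

For $\rho=0$, inequality (13) follows from Lemma 4 and Proposition 1. Lollipops of vanishing density have $d_{\max}=o(N)$, so Theorem 1 gives equality for them. □

Since $I(1)>\pi^2/6$, there is a unique $\rho_*\in(0,1)$ with $I(\sqrt{\rho_*})=\pi^2/6$. Explicitly,
$$\rho_*=16p_*^2(1-p_*)^2\approx0.618,\qquad\text{where}\quad\ln p_*\,\ln(1-p_*)=\frac{\pi^2}{24},\quad p_*\approx0.2687.$$

**Corollary 1.** *Consider the cost (2) under equal average triggering rates.*

1. *For every $\rho>\rho_*$, there is an $N_0$ such that ETC outperforms TTC on every connected graph with $N\ge N_0$ nodes and edge density at least $\rho$.*
2. *For every $\rho\in[0,\rho_*)$, TTC eventually outperforms ETC along any sequence of lollipops whose edge density tends to $\rho$.*
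3. *There are $\varepsilon>0$ and $N_1$ such that TTC outperforms ETC on every connected graph with $N\ge N_1$ nodes and $d_{\max}\le\varepsilon N$.*

**Proof.** If the first statement failed, there would be counterexamples with $N\to\infty$ whose densities converge to some $\rho'\ge\rho$. This contradicts (13). The second statement follows from the equality case of Theorem 2. If the third statement failed, there would be counterexamples with $N\to\infty$ and $d_{\max}/N\to0$, contradicting Theorem 1. □

## 5. Examples

An edge density above $\rho_*$ is not necessary for an advantage of ETC. Moreover, adding edges can destroy this advantage. Recall that the wheel is obtained from the star by joining its leaves in a cycle.

**Proposition 3.** *As $N\to\infty$, the following holds.*

1. *For stars, $\Lambda(\mathcal G)\to\pi^2/6-4\ln^22<0$.*
2. *For wheels, $\Lambda(\mathcal G)\to\pi^2/6>0$.*
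3. *For complete bipartite graphs with two equal parts, $\limsup\Lambda(\mathcal G)\le\pi^2/6-I(\sqrt e/2)<0$.*

**Proof.** Fix $s$.

*Star.* With hub $1$, we have
$$F(Z)=\max\Big\{\max_{j\ge2}Z_j-Z_1,\ \max_{j\ge2}(-Z_j)+Z_1\Big\}.$$
By (1) and (6), the two inner maxima and their images under $\psi$ equal $b+O(1/a)$ in probability. Since $\mathbb V[F(Z)]\le2$, this gives $\mu\sim a$.

In probability, $a|Z_1|\to\infty$ and, by (5), $a(Z_1-\psi(Z_1))\to0$. Thus, with high probability, the sign of $Z_1$ selects the same branch of the outer maximum for $Z$ and for $\psi(Z)$. Write the selected inner maximum as $b-\xi/a$. Then $D(s)-(\chi_N(\xi)-\xi)\to0$ in probability, and $\mathbb P(\xi>x)\to e^{-se^x/2}$. Hence, $\mathbb E[D(s)]\to H(s)$. The claim follows from (7) and Lemma 7.

*Wheel.* The cycle contains $\lfloor(N-1)/2\rfloor$ disjoint edges. Their differences are independent Gaussians of variance $2$, so the largest is $(\sqrt2+o(1))a$ in probability. The largest difference along a spoke is only $(1+o(1))a$ in probability. By (6), the same statements hold for $\psi(Z)$.

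With high probability, deleting all spokes but one therefore leaves $D(s)$ unchanged. The resulting graph has maximum degree $3$, so the proof of Theorem 1 gives $D(s)\to0$ in probability. Now apply (7).

*Complete bipartite graph.* Let $E_1,E_2$ be independent standard exponential variables. By (9),
$$\mathbb E[M^0]=\mathbb E\Big[h_0\Big(\frac{s^2}8\big(E_1^{-1}+E_2^{-1}\big)\Big)\Big].$$
Since $\mathbb E[\ln(E_1+E_2)]=1-\gamma$ and $\mathbb E[\ln E_1]=-\gamma$, this equals $2h_0(s\sqrt e/2)$. We can thus use (12) with $w=s\sqrt e/2$ in the proof of Theorem 2. The resulting bound is negative because $e/4\approx0.680>\rho_*$. □

## 6. Conclusion

We compared level triggering and periodic triggering in the consensus model of [2], with the worst-edge disagreement as the performance measure. Level triggering pays for the randomness of its inter-event times and gains by cutting off the extreme agents. In large networks of sublinear maximum degree, these agents do not lie on the worst edge, and periodic triggering remains better. At any given limiting edge density, the gain is asymptotically smallest for a lollipop. This yields the optimal density $\rho_*$ above which level triggering wins on all large connected graphs.

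The results are asymptotic, and the proofs give no explicit values of $N_0$, $N_1$ or $\varepsilon$. The relative cost differences have the same order $(\ln N)^{-2}$ as the variance effect found in [2]. It remains open whether level triggering wins on complete graphs of every size, and what the best constant $\varepsilon$ in Corollary 1 is.

## Appendix A. Proof of Lemma 2

For $0\le y\le b$, the reflection principle gives
$$\begin{aligned}\mathbb P\Big(W(1)>y,\ \max_{[0,1]}W<b\Big)&=Q(y)-2Q(b)+Q(2b-y)=:P(y),\\ \mathbb P\Big(W(1)>y,\ \min_{[0,1]}W\le-b\Big)&=Q(2b+y).\end{aligned}$$
Consequently,
$$P(y)-Q(2b+y)\le\mathbb P(S_b)\,Q_b(y)\le P(y).\tag{A.1}$$
Setting $y=0$ yields
$$1-4Q(b)\le\mathbb P(S_b)\le1-4Q(b)+2Q(2b)\le1-2Q(b).$$
This proves both statements about $\mathbb P(S_b)^N$.

The lower bound in (A.1) implies $Q_b(y)\ge Q(y)-s/N$. Šidák's inequality, applied on dyadic time grids and passed to the limit, implies $Q_b(y)\le Q(y)$. For $z\ge0$ and $y=\psi(z)$, we thus have
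$$Q(z)\le Q(y)\le Q(z)+s/N.$$
In particular, $0\le y\le z$, and
$$\frac{\max\{z,1\}}2(z-y)\le\int_y^zr(x)\,\mathrm dx=\ln\frac{Q(y)}{Q(z)}\le\ln\Big(1+\frac s{NQ(z)}\Big)\le4\Big(\frac s{NQ(z)}\Big)^{1/4}.$$
Distinguishing the cases $z\ge a/2$ and $z<a/2$ gives (5) with $\varepsilon_N=a\,(NQ(a/2))^{-1/4}\to0$. Negative $z$ follow by symmetry.

A union bound gives $\mathbb P(NQ(\|Z\|_\infty)\le x)\le2x$. Hence, $\mathbb E[(NQ(\|Z\|_\infty))^{-1/2}]\le C$, and (6) follows from (5).

Finally, fix $s$. By (1), $a(a-b)\to\ln(s/2)$ and $NQ(b-x/a)\to se^x/2$. By (A.1), for $y\ge0$,
$$NQ_b(b-y/a)\to\frac s2(e^y-2+e^{-y})=sg(y).$$
Since $Q_b(b-\chi_N(x)/a)=Q(b-x/a)$ and $g$ is strictly increasing on $[0,\infty)$, we obtain $\chi_N(x)\to\chi(x)$. The convergence is locally uniform because the functions are monotone and the limit is continuous. □

## Appendix B. Proof of Lemma 5

Set $\xi_i=a(b-Z_i)$ and $\zeta_i=a(b+Z_i)$. Then $a(2b-F(Z))=\min_{\mathcal E}(\xi_i+\zeta_j)$, and
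$$D(s)=\min_{(i,j)\in\mathcal E}\big(\chi_N(\xi_i)+\chi_N(\zeta_j)\big)-\min_{(i,j)\in\mathcal E}(\xi_i+\zeta_j).\tag{B.1}$$

*Coupling.* Fix $K$. On $(-\infty,K)$, the densities of $\xi_i$, $\zeta_i$, $X_i^0$ and $Y_i^0$, multiplied by $N$, converge pointwise to $se^x/2$. Their integrals converge to $se^K/2$. By Scheffé's lemma, the convergence holds in $L^1$.

For large $N$, the variables $\xi_i$ and $\zeta_i$ cannot both be below $K$. For $X_i^0$ and $Y_i^0$, this has probability $O(N^{-2})$. Thus, the laws of
$$(\xi_i\wedge K,\ \zeta_i\wedge K)\qquad\text{and}\qquad(X_i^0\wedge K,\ Y_i^0\wedge K)$$
have total variation distance $o(1/N)$. Both families are independent over $i$. We can therefore couple them so that, with high probability, these pairs agree for all $i$.

*Localization.* Let $A$ be the event that all $X_i^0$ and $Y_j^0$ exceed $-K_0$, and that some $(i,j)\in\mathcal E$ has $X_i^0,Y_j^0<K_0$. For large $N$, at least $\rho N/3$ nodes have degree at least $\rho N/3$. We first look for $i$ among these nodes and then for $j$ among the neighbors of $i$. This gives
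$$\mathbb P(A^c)\le se^{-K_0}+2\exp(-s\rho e^{K_0}/6),$$
which is arbitrarily small for large $K_0$.

Choose $K>3K_0$ with $\chi(K)>2\chi(K_0)$. For large $N$, we also have $\chi_N(K)>2\chi_N(K_0)$. Suppose that $A$ holds and the coupling succeeds. Then an edge with $X_i^0\ge K$ or $Y_j^0\ge K$ cannot attain $M^0$, $M$, or either minimum in (B.1). It follows that
$$a(2b-F(Z))=M^0\in[-2K_0,2K_0],\qquad|D(s)-(M-M^0)|\le2\sup_{[-K_0,K]}|\chi_N-\chi|\to0.$$
The first relation and $\mathbb V[F(Z)]\le2$ imply $\mu\sim2a$.

*Expectations.* Let $X_*=\min_iX_i^0$ and $Y_*=\min_jY_j^0$. Since $\chi(x)-x$ is positive and decreasing,
$$0\le M-M^0\le\chi(X_*)-X_*+\chi(Y_*)-Y_*.\tag{B.2}$$
The right-hand side is integrable, and its law does not depend on $N$. Together with (6), this shows that $D(s)-(M-M^0)$ is uniformly integrable. Letting $N\to\infty$ and then $K_0\to\infty$ proves $\mathbb E[D(s)]-\mathbb E[M-M^0]\to0$.

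*Lollipops.* Let $\mathcal C$ be the clique, so that $|\mathcal C|/N\to\sqrt\rho$. The sets $\mathcal E$ and $\mathcal C\times\mathcal C$ differ in $O(N)$ pairs. The probability that one of these pairs has $X_i^0,Y_j^0<K$ is $O(1/N)$. If this does not occur and $A$ holds, then $M$ and $M^0$ equal the corresponding minima over $\mathcal C\times\mathcal C$. The difference of the latter minima also satisfies (B.2), and its mean is $2H(s|\mathcal C|/N)\to2H(s\sqrt\rho)$. □

## Appendix C. Proof of Lemma 7

Let $E$ be a standard exponential variable and $U=\ln(2E/w)$. Then $H(w)=\mathbb E[\chi(U)-U]$. Since $e^{\chi(x)}\le e^x+2$, we have
$$0<H(w)\le\mathbb E[\ln(1+w/E)]\le Cw^{1/4}.$$
Therefore, the function
$$\Psi(\beta)=2\int_0^\infty e^{-\beta w}H(w)\,\frac{\mathrm dw}w$$
is finite, continuous and strictly decreasing on $[2,\infty)$, and it vanishes at infinity. The integral in the lemma equals $\Psi(2/\theta)$.

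Write $\beta=1+\cosh\alpha$ with $\alpha>0$. By Fubini's theorem,
$$\int_0^\infty e^{-\beta w}h(w)\,\mathrm dw=\int_0^\infty\frac{\mathrm dx}{\cosh\alpha+\cosh x}=\frac\alpha{\sinh\alpha}.$$
Moreover, $\int_0^\infty e^{-\beta w}h_0(w)\,\mathrm dw=\ln(2\beta)/\beta$. Hence,
$$\Psi'(\beta)=\frac{2\ln(2\beta)}\beta-\frac{2\alpha}{\sinh\alpha}=\frac{\mathrm d}{\mathrm d\beta}\big(\ln^2(2\beta)-\alpha^2\big).$$
Since $\ln(2\beta)\pm\alpha=2\ln(1+e^{\pm\alpha})$, we have
$$\ln^2(2\beta)-\alpha^2=4\ln(1+e^\alpha)\ln(1+e^{-\alpha}).$$
This expression also vanishes at infinity, so it equals $\Psi(\beta)$. With $p=1/(1+e^\alpha)$, it reads $4\ln p\,\ln(1-p)$, where $4p(1-p)=2/\beta$. Thus, $\Psi(2/\theta)=I(\theta)$ for $\theta<1$, and for $\theta=1$ by continuity. The stated properties of $I$ follow from those of $\Psi$. □
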